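\documentclass{amsart}

\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Trim}{\mathrm{Trim}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}

\begin{document}

\begin{abstract}
Pola, Pepe and Di Benedetto designed non--communicating local controllers that make a network of discrete--time nonlinear systems follow a word of a regular language within a prescribed accuracy. The word must be executable by the quantized dynamics, and the network must admit an incremental Lyapunov function with a modulus of continuity. We give a direct proof of their main theorem, with the same controllers and the same initial and final sets, and with a weaker condition on the quantization. The proof iterates one scalar inequality and uses neither symbolic models nor approximate bisimulation. Two conventions on which the original argument relies have to be added to the statement: the specification is checked when the controllers stop, and the decay rate $\rho$ of the Lyapunov function is chosen with $\Id-\rho$ nondecreasing, which is always possible. Counterexamples show that the theorem is false if either convention is omitted.
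\end{abstract}

\title[Decentralized Supervisory Control: A Short Proof]{Decentralized Supervisory Control of\\ Incrementally Stable Networks:\\ A Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}\label{sec1}
Large cyber--physical systems often consist of coupled plants whose controllers cannot exchange information, although the task to be performed concerns the whole network. For discrete--event systems and tasks given by regular languages, this is the subject of decentralized supervisory control \cite{RW92}. For systems with continuous states, a common strategy is to pass to a symbolic model that is approximately bisimilar \cite{GP07} to the plant. Such models exist under incremental stability \cite{Angeli02}, see e.g. \cite{PGT08,GPT10}, and \cite{PPD14,PPDtac} for networks.

Pola, Pepe and Di Benedetto joined these two lines of research in \cite{PPD16}. According to their main result, Theorem 4.6, open--loop local controllers that agree beforehand on a word executable by the quantized dynamics make an incrementally stable network follow that word within a prescribed accuracy. Their proof imports an approximate bisimulation from \cite{PPDtac} and then runs an induction over the plant, a network of symbolic models and a system marking the word. The later treatments of this problem known to us \cite{Pola17,PD19} also go through symbolic models.

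The aim of this paper is to prove the theorem from the Lyapunov inequalities alone. Under any inputs that the controllers may select, the rounded word is a trajectory of the network up to one rounding error per step. The decay of the Lyapunov function pays for that error, and the theorem follows. The entire argument consists of the proofs of Proposition \ref{step} and Theorem \ref{main}.

The one--step estimate is not ours. It is the computation at the center of the bisimulation proofs in \cite{GPT10} and \cite[Proposition 3.2]{PPD14}, and its iteration is the familiar argument for the shadowing of pseudo--orbits of a contraction (see \cite{Pil99} for shadowing) and for invariant sublevel sets in input--to--state stability \cite{JW01}. Our contribution is to show that the theorem needs nothing else, and to correct its statement.

Indeed, Theorem 4.6 of \cite{PPD16} is false if read literally, and we prove it with two amendments. First, the specification is checked when the controllers stop, rather than at every visit of the plant to the final set. This is also the only time at which the proof in \cite{PPD16} checks it. Second, the decay rate $\rho$ is taken with $\Id-\rho$ nondecreasing. This excludes no network and no Lyapunov function, and the bisimulation result used in \cite{PPD16} fails without it. We show that neither amendment can be dropped, and we prove what survives without each of them. All our comments and statement numbers refer to the arXiv text of \cite{PPD16}; we have not compared it with the journal version.

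Section \ref{sec2} states the control problem. Section \ref{sec3} proves the one--step estimate and Section \ref{sec4} the theorem. Section \ref{sec5} compares the result with the original one, Section \ref{sec6} gives the counterexamples, and Section \ref{sec7} concludes. The Appendix fixes the notation and checks that our controllers are those of \cite{PPD16}.

\section{Networks of control systems and problem formulation}\label{sec2}
Consider $N$ coupled control systems
\begin{equation}\label{net}
\Sigma_i:\quad x_i(t+1)=f_i(x(t),u_i(t)),\qquad x_i(t)\in\R^{n_i},\quad u_i(t)\in\mathcal{U}_i,
\end{equation}
where $x=(x_1,\dots,x_N)\in\R^n$. We write the network $\Sigma$ as $x(t+1)=f(x(t),u(t))$, with $u=(u_1,\dots,u_N)$ in $\mathcal{U}=\mathcal{U}_1\times\dots\times\mathcal{U}_N$. The specification is a regular language $L_Q$ over a finite alphabet $Y_Q\subset\R^n$. Each $\Sigma_i$ is driven by an open--loop controller
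\begin{equation}\label{Ci}
C_i:\quad x_{c,i}(t+1)=f_{c,i}(x_{c,i}(t)),\qquad u_i(t)\in h_{c,i}(x_{c,i}(t))\subseteq\mathcal{U}_i,
\end{equation}
with states in a set $X_{c,i}$ and initial state in $X^0_{c,i}\subseteq X_{c,i}$.

A \emph{trajectory} of the controlled network $\Sigma^C$ is a function $x:[0;t_f]\to\R^n$ that satisfies (\ref{net}) and (\ref{Ci}) for all $i$ and all $t<t_f$, for some inputs and controller states. A \emph{continuation} of $x$ is a trajectory that extends $x$ to a strictly longer interval. A trajectory is \emph{maximal} if it has no continuation.

\begin{problem}\label{problem}
Given $\Sigma$, $L_Q$ and an accuracy $\theta>0$, find sets $\mathcal{X}_0,\mathcal{X}_f\subseteq\R^n$ and controllers $C_i$ such that each trajectory $x:[0;t_f]\to\R^n$ of $\Sigma^C$ with $x(0)\in\mathcal{X}_0$ has the following properties:
\begin{itemize}
\item[(i)] $x$, or some continuation of $x$, ends in $\mathcal{X}_f$;
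\item[(ii)] if $x$ is maximal and ends in $\mathcal{X}_f$, then some word $q_0q_1\dots q_{t_f}\in L_Q$ satisfies $\Vert x(t)-q_t\Vert\le\theta$ for all $t\in[0;t_f]$.
\end{itemize}
\end{problem}

\begin{remark}\label{remstop}
Problem 2.1 of \cite{PPD16} is obtained by deleting the maximality requirement from (ii). We call the resulting condition (ii$^*$). The proof in \cite{PPD16} verifies it only when the controllers are in their marked state, which amounts to (ii). Example \ref{ex1} shows that (ii$^*$) cannot be achieved in general. In recent work on finite state systems, Pola likewise checks the specification at the final states of the controller \cite[Problem 1]{Pola26}.
\end{remark}

\section{Approximating one step of the network}\label{sec3}
We start with the stability hypothesis, which collects Assumption 3.4 and inequality (3.2) of \cite{PPD16}.

\begin{assumption}\label{A1}
There are a function $V:\R^n\times\R^n\to[0,\infty)$ and $\mathcal{K}_\infty$ functions $\ua,\oa,\rho,\sigma$ such that, for all $x,y,z\in\R^n$ and $u\in\mathcal{U}$,
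\begin{align}
&\ua(\Vert x-y\Vert)\le V(x,y)\le\oa(\Vert x-y\Vert),\label{V1}\\
&V(f(x,u),f(y,u))\le V(x,y)-\rho(V(x,y)),\label{V2}\\
&|V(x,y)-V(x,z)|\le\sigma(\Vert y-z\Vert).\label{V3}
\end{align}
\end{assumption}

We call $\rho$ \emph{normalized} if $\Id-\rho$ is nondecreasing. Every linear rate $\rho(s)=ks$ with $0<k\le1$ is normalized, and any rate can be replaced by a normalized one, see Remark \ref{remnorm}.

Given a vector $\eta$ of $N$ positive quantization steps, let $[z]_\eta$ be the point obtained by rounding each block $z_i$ of $z\in\R^n$ to the grid $\eta(i)\mathbb{Z}^{n_i}$. Then
\begin{equation}\label{round}
\Vert z-[z]_\eta\Vert\le\Vert\eta\Vert/2 .
\end{equation}

\begin{proposition}\label{step}
Let Assumption \ref{A1} hold with $\rho$ normalized, and let $\mu>0$ and $\eta$ satisfy
\begin{equation}\label{quant}
\sigma(\Vert\eta\Vert/2)\le\rho(\ua(\mu)).
\end{equation}
Then, for all $x,\xi\in\R^n$ and $u\in\mathcal{U}$,
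\[
V(x,\xi)\le\ua(\mu)\quad\Longrightarrow\quad V(f(x,u),[f(\xi,u)]_\eta)\le\ua(\mu).
\]
\end{proposition}

\begin{proof}
Put $c=\ua(\mu)$. Then
\begin{align*}
V(f(x,u),[f(\xi,u)]_\eta)
&\le V(f(x,u),f(\xi,u))+\sigma(\Vert\eta\Vert/2) &&\text{by (\ref{V3}), (\ref{round})}\\
&\le(\Id-\rho)(V(x,\xi))+\rho(c) &&\text{by (\ref{V2}), (\ref{quant})}\\
&\le(\Id-\rho)(c)+\rho(c)=c &&\text{as $\rho$ is normalized.}\qedhere
\end{align*}
\end{proof}

\section{Decentralized supervisory control design}\label{sec4}
We first write the design of \cite{PPD16} without automata.

\begin{definition}\label{adm}
Given a word $\mathbf{q}=q_0q_1\dots q_T\in L_Q$, let $\xi(t)=[q_t]_\eta$ and
\begin{equation}\label{h}
h_{c,i}(t)=\{u_i\in\mathcal{U}_i:\ [f_i(\xi(t),u_i)]_{\eta(i)}=\xi_i(t+1)\},\qquad 0\le t<T,\quad i\in[1;N].
\end{equation}
The word is \emph{executable} if none of these sets is empty.
\end{definition}

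Fix an executable word. Controller $C_i$ is a counter that reads the table (\ref{h}) and stops at $T$:
\begin{equation}\label{contr}
X_{c,i}=[0;T],\quad X^0_{c,i}=\{0\},\quad f_{c,i}(t)=t+1\ \text{ for }t<T,\quad h_{c,i}(T)=\varnothing .
\end{equation}
The initial and final sets are
\begin{equation}\label{sets}
\mathcal{X}_0=\{x:V(x,\xi(0))\le\ua(\mu)\},\qquad
\mathcal{X}_f=\{x:V(x,\xi(T))\le\ua(\mu)\}.
\end{equation}
Note that $\xi(0)\in\mathcal{X}_0$ by (\ref{V1}). We can now state the main result.

\begin{theorem}\label{main}
Let Assumption \ref{A1} hold with $\rho$ normalized. Given $\theta>0$, let $\mu>0$ and $\eta$ satisfy (\ref{quant}) and
\begin{equation}\label{acc}
\mu+\Vert\eta\Vert/2\le\theta .
\end{equation}
Then, for every executable word $q_0q_1\dots q_T$, the sets (\ref{sets}) and the controllers (\ref{h})--(\ref{contr}) solve Problem \ref{problem}. More precisely, every trajectory of $\Sigma^C$ starting in $\mathcal{X}_0$ is, or can be continued to, a maximal trajectory $x$. Every such $x$ is defined on $[0;T]$ and satisfies
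\[
x(T)\in\mathcal{X}_f,\qquad \Vert x(t)-q_t\Vert\le\theta\quad\text{for all }t\in[0;T].
\]
\end{theorem}

\begin{proof}
Whatever the state of the plant, every controller offers an input at each time $t<T$ and none at time $T$. Hence every trajectory extends to $[0;T]$ and no further.

Let $x:[0;T]\to\R^n$ be a trajectory with $x(0)\in\mathcal{X}_0$ and inputs $u(t)$. Taken together, the $N$ conditions $u_i(t)\in h_{c,i}(t)$ say that $\xi(t+1)=[f(\xi(t),u(t))]_\eta$. By Proposition \ref{step}, the inequality
\begin{equation}\label{inv}
V(x(t),\xi(t))\le\ua(\mu)
\end{equation}
therefore passes from $t$ to $t+1$. It holds at $t=0$, so it holds on $[0;T]$. At $t=T$ it says that $x(T)\in\mathcal{X}_f$. At each $t$, together with (\ref{V1}) and (\ref{round}), it gives
\[
\Vert x(t)-q_t\Vert\le\Vert x(t)-\xi(t)\Vert+\Vert\xi(t)-q_t\Vert\le\mu+\Vert\eta\Vert/2\le\theta .\qedhere
\]
\end{proof}

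If the letters lie on the grid, the term $\Vert\xi(t)-q_t\Vert$ vanishes. This gives the counterpart of \cite[Corollary 4.8]{PPD16}.

\begin{corollary}
If $[q]_\eta=q$ for all $q\in Y_Q$, then Theorem \ref{main} holds with $\mu\le\theta$ in place of (\ref{acc}).
\end{corollary}

\section{Comparison with the approach based on symbolic models}\label{sec5}
The proof in \cite{PPD16} represents $\Sigma$ as a transition system, builds and composes $N$ symbolic models, and invokes a strong approximate bisimulation between the two. It then carries three induction hypotheses through a case analysis. The proof above compares the plant with the single sequence $\xi(0),\dots,\xi(T)$, so there is no model to build and no converse simulation to establish. Nonblocking is settled before the induction, and (\ref{inv}) is the only invariant.

The direct argument also needs less. It does not use the continuity of $f$, the equilibrium at the origin, the finiteness of $\mathcal{U}$ or the local Lipschitz property of $V$, all assumed in \cite{PPD16}. Moreover, in addition to (\ref{acc}), that paper requires
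\begin{equation}\label{orig}
\Vert\eta\Vert\le\min\{(\sigma^{-1}\circ\rho\circ\ua)(\mu),\ (\oa^{-1}\circ\ua)(\mu)\},
\end{equation}
whereas (\ref{quant}) reads $\Vert\eta\Vert\le2(\sigma^{-1}\circ\rho\circ\ua)(\mu)$. Thus, for normalized $\rho$, Theorem \ref{main} covers every choice of parameters allowed there. The second term in (\ref{orig}) serves to relate every plant state to some grid point, which a bisimulation requires and the control problem does not.

The rest of this section concerns the two amendments and is not used in the proof of Theorem \ref{main}.

\begin{remark}\label{remnorm}
Normalizing a decay rate is a standard device, see \cite[Lemma B.1]{JW01}. Explicitly, for $\rho\in\mathcal{K}_\infty$ let
\[
\rho_*(s)=\min_{\lambda\in[0,1]}\{\rho(\lambda s)+(1-\lambda)s\},\quad\text{so that}\quad
s-\rho_*(s)=\max_{r\in[0,s]}\{r-\rho(r)\}.
\]
The second formula shows that $\rho_*$ is continuous, that $\Id-\rho_*$ is nondecreasing, and that $\rho_*\le\rho$, with equality if $\rho$ is normalized. The first shows that $\rho_*(0)=0$, that $\rho_*(s)\ge\min\{\rho(s/2),s/2\}$, and that $\rho_*$ is strictly increasing, as an attained minimum of strictly increasing functions. Hence $\rho_*$ is a normalized $\mathcal{K}_\infty$ function satisfying (\ref{V2}). With $\rho_*$ in (\ref{quant}), Theorem \ref{main} therefore applies to every network satisfying Assumption \ref{A1} and to every $\theta>0$.
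\end{remark}

If one keeps a rate that is not normalized, and the quantization computed from it, the same controllers still work from the same initial set. The price is a larger final set and a further $\Vert\eta\Vert/2$ in the error bound.

\begin{proposition}\label{nonnorm}
Let Assumption \ref{A1} and (\ref{quant}) hold, with $\rho$ not necessarily normalized, and put $c=\ua(\mu)$, $d=\sigma(\Vert\eta\Vert/2)$. Then the conclusions of Theorem \ref{main} hold with $\theta=\mu+\Vert\eta\Vert$ and with $\mathcal{X}_f$ replaced by $\{x:V(x,\xi(T))\le c+d\}$.
\end{proposition}

\begin{proof}
Trajectories extend to $[0;T]$ as before. We have $s-\rho(s)\le c$ for all $s\in[0,c+d]$: this is clear if $s\le c$, and otherwise $\rho(s)\ge\rho(c)\ge d$. Suppose that $V(x(t),\xi(t))\le c+d$ for some $t<T$, and let $z=f(\xi(t),u(t))$. Then $V(x(t+1),z)\le c$ by (\ref{V2}), and so $V(x(t+1),\xi(t+1))\le c+d$ by (\ref{V3}). Also $\Vert x(t+1)-z\Vert\le\mu$ by (\ref{V1}), and $\Vert z-q_{t+1}\Vert\le\Vert\eta\Vert$ because both points round to $\xi(t+1)$. The claim follows by induction, since $V(x(0),\xi(0))\le c$ and hence $\Vert x(0)-q_0\Vert\le\mu+\Vert\eta\Vert/2$.
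\end{proof}

Finally, the literal condition (ii$^*$) holds when early visits to $\mathcal{X}_f$ are impossible or harmless, for instance when $L_Q$ is prefix--closed.

\begin{corollary}\label{literal}
In the setting of Theorem \ref{main}, suppose that $q_0\dots q_t\in L_Q$ for every $t$ with $\Vert\xi(t)-\xi(T)\Vert\le2\mu$. Then condition \textup{(ii$^*$)} holds as well.
\end{corollary}

\begin{proof}
If $x(t_f)\in\mathcal{X}_f$, then $x(t_f)$ is within $\mu$ of $\xi(T)$ and, by (\ref{inv}), of $\xi(t_f)$. Hence $q_0\dots q_{t_f}\in L_Q$, and Theorem \ref{main} gives the error bound.
\end{proof}

\section{Two counterexamples}\label{sec6}
In both examples $N=n=1$ and $\mathcal{U}=\{0\}$, and all the hypotheses of \cite[Theorem 4.6]{PPD16} hold.

\begin{example}[Condition (ii) cannot be replaced by (ii$^*$)]\label{ex1}
Let $f\equiv0$, $V(x,y)=|x-y|$, $\ua=\oa=\sigma=\Id$ and $\rho=\Id/2$, which is normalized. The values $\mu=2$, $\eta=1$, $\theta=3$ satisfy (\ref{orig}) and (\ref{acc}). Let $L_Q$ consist of the three--letter word $0\,0\,0$, which is executable.

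Suppose that some controllers and sets with $\mathcal{X}_0\neq\varnothing$ satisfy (i) and (ii$^*$). By (i), some trajectory $x$ from $\mathcal{X}_0$ ends in $\mathcal{X}_f$, and by (ii$^*$) it ends at time $2$. Since $x(1)=x(2)=0$, its restriction to $[0;1]$ also ends in $\mathcal{X}_f$. This contradicts (ii$^*$), because $L_Q$ has no two--letter word. So no design with a nonempty initial set satisfies (i) and (ii$^*$). In particular, that of \cite{PPD16} does not.
\end{example}

\begin{example}[The normalization cannot be dropped]\label{ex2}
Let $f(x,0)=g(x)$, where $g$ vanishes outside $[70,110]$ and interpolates linearly the values
\[
g(70)=0,\qquad g(80)=20,\qquad g(100)=-20,\qquad g(110)=0 .
\]
Then $g$ is $2$--Lipschitz, $|g|\le20$ and $g\circ g=0$. The function
\[
V(x,y)=\max\{|x-y|,\ \tfrac{41}{40}|g(x)-g(y)|\}
\]
is a metric with $|x-y|\le V(x,y)\le\frac52|x-y|$. It is therefore Lipschitz and satisfies (\ref{V1}) and (\ref{V3}) with $\ua=\Id$ and $\oa=\sigma=\frac52\Id$.

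Let $\rho$ interpolate linearly $\rho(0)=0$, $\rho(41)=1$, $\rho(42)=20$, and have slope $1$ afterwards. Then $s-\rho(s)=\frac{40}{41}s$ for $s\le41$, and $s-\rho(s)\ge22$ for $s\ge41$. To check (\ref{V2}), observe that
\[
V(g(x),g(y))=|g(x)-g(y)|\le\tfrac{40}{41}V(x,y),
\]
which settles the case $V(x,y)\le41$. If $V(x,y)>41$, then $|x-y|>41$, so one of the two points lies outside $[70,110]$ and $|g(x)-g(y)|\le20<22$.

The values $\mu=42$, $\eta=8$, $\theta=46$ satisfy (\ref{orig}) and (\ref{acc}). Let $L_Q=\{q_0q_1\}$ with $q_0=80$ and $q_1=27$. Then $\xi(0)=80$ and $\xi(1)=24=[g(80)]_8$, so the word is executable. The state $x(0)=100$ lies in $\mathcal{X}_0$ because $V(100,80)=41$, and it leads to $x(1)=-20$. Both states are farther than $42$ from $\xi(1)$. Hence this maximal trajectory never visits $\mathcal{X}_f$, and (i) fails. The accuracy is violated too, since $|x(1)-q_1|=47>\theta$. The same step shows that the relation $V\le\ua(\mu)$ of \cite[Proposition 3.5]{PPD16} need not be an approximate bisimulation when $\rho$ is not normalized.
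\end{example}

\section{Conclusions}\label{sec7}
With a normalized decay rate, and with the specification checked when the controllers stop, the correctness of the decentralized design of \cite{PPD16} reduces to the invariance of one sublevel set of the Lyapunov function along the rounded word. Neither convention can be omitted. Automata remain useful for finding executable words, but they and the symbolic models play no part in proving that such a word is followed.

\begin{thebibliography}{99}

\bibitem{Angeli02}
D.~Angeli.
A Lyapunov approach to incremental stability properties.
\emph{IEEE Transactions on Automatic Control}, 47(3):410--421, 2002.

\bibitem{GP07}
A.~Girard and G.J.~Pappas.
Approximation metrics for discrete and continuous systems.
\emph{IEEE Transactions on Automatic Control}, 52(5):782--798, 2007.

\bibitem{GPT10}
A.~Girard, G.~Pola, and P.~Tabuada.
Approximately bisimilar symbolic models for incrementally stable switched systems.
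\emph{IEEE Transactions on Automatic Control}, 55(1):116--126, 2010.

\bibitem{JW01}
Z.-P.~Jiang and Y.~Wang.
Input--to--state stability for discrete--time nonlinear systems.
\emph{Automatica}, 37(6):857--869, 2001.

\bibitem{Pil99}
S.Yu.~Pilyugin.
\emph{Shadowing in Dynamical Systems}.
Lecture Notes in Mathematics 1706, Springer, 1999.

\bibitem{Pola17}
G.~Pola.
Control design with logic specifications.
Lecture L7a, National School SIDRA, 2017.

\bibitem{Pola26}
G.~Pola.
On incremental design of large--scale networks of nondeterministic metric finite state systems.
arXiv:2607.09313, 2026.

\bibitem{PD19}
G.~Pola and M.D.~Di Benedetto.
Control of cyber--physical--systems with logic specifications: A formal methods approach.
\emph{Annual Reviews in Control}, 47:178--192, 2019.

\bibitem{PGT08}
G.~Pola, A.~Girard, and P.~Tabuada.
Approximately bisimilar symbolic models for nonlinear control systems.
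\emph{Automatica}, 44(10):2508--2516, 2008.

\bibitem{PPD14}
G.~Pola, P.~Pepe, and M.D.~Di Benedetto.
Compositional symbolic models for networks of incrementally stable control systems.
arXiv:1404.0048, 2014.

\bibitem{PPD16}
G.~Pola, P.~Pepe, and M.D.~Di Benedetto.
Decentralized supervisory control of networks of nonlinear control systems.
arXiv:1606.04647, 2016. Journal version in \emph{IEEE Transactions on Automatic Control}, 63(9), 2018.

\bibitem{PPDtac}
G.~Pola, P.~Pepe, and M.D.~Di Benedetto.
Symbolic models for networks of control systems.
\emph{IEEE Transactions on Automatic Control}, 61(11):3663--3668, 2016.

\bibitem{RW92}
K.~Rudie and W.M.~Wonham.
Think globally, act locally: Decentralized supervisory control.
\emph{IEEE Transactions on Automatic Control}, 37(11):1692--1708, 1992.

\end{thebibliography}

\section{Appendix}

\subsection{Notation}
We write $[a;b]$ for the set of integers from $a$ to $b$, $\Vert\cdot\Vert$ for the infinity norm and $\Id$ for the identity of $[0,\infty)$. The class $\mathcal{K}_\infty$ consists of the continuous, strictly increasing and unbounded functions on $[0,\infty)$ that vanish at $0$. For a scalar $\delta>0$, the map $[\cdot]_\delta$ acts on each coordinate by sending the interval $[k\delta-\delta/2,k\delta+\delta/2)$ to $k\delta$, for $k\in\mathbb{Z}$. This is the rounding rule of \cite{PPD16}. For a vector $\eta$ we set $[z]_\eta=([z_1]_{\eta(1)},\dots,[z_N]_{\eta(N)})$.

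\subsection{Agreement with the original design}
Here we unwind the definitions of \cite[Section 4]{PPD16}, using the symbols of that paper.

\emph{Words.} The system $S_Q$ has marked output language $L_Q$. Its subsystem $S_{Q,\eta}$ keeps a transition from a state with output $q$ to a state with output $q'$ exactly when, for each $i$, some $u_i\in\mathcal{U}_i$ makes $[f_i([q]_\eta,u_i)]_{\eta(i)}$ equal to the $i$--th block of $[q']_\eta$. This is condition (4.3) there, because $\psi_i$ is $f_i$ with its irrelevant arguments suppressed. Trimming does not change the marked language. Hence the words marked by $\Trim(S_{Q,\eta})$, from which $\mathbf{q}$ is chosen in \cite{PPD16}, are exactly the executable words of Definition \ref{adm}.

\emph{Controllers and sets.} The system $S_{\mathbf{q}}$ is accessible and nonblocking, has one initial state and at most one successor per state, and marks only $\mathbf{q}$. Let $x^0_{\mathbf{q}},\dots,x^T_{\mathbf{q}}$ be the run that marks $\mathbf{q}$. Its last state has no successor, since otherwise the nonblocking property would produce a longer marked word. Its states are distinct, since a repetition would make the run periodic and give $x^T_{\mathbf{q}}$ a successor. By accessibility there are no other states. Renaming $x^t_{\mathbf{q}}$ as $t$ turns the controllers (4.10) of \cite{PPD16} into (\ref{h})--(\ref{contr}), and the sets (4.9) of \cite{PPD16} into (\ref{sets}).

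\end{document}
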